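# The Common Fragment of Probabilistic, Possibilistic and Classical Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ma compared possibilistic computation tree logic (PoCTL) with CTL by forgetting the numbers on the transitions, and contrasted the outcome with that for probabilistic CTL (PCTL). This paper determines exactly what PCTL can say about the underlying graph. We prove that a PCTL formula whose truth in finite Markov chains depends only on the graph is equivalent, over those chains, to a CTL formula built with Boolean connectives, existential next and existential until. Thus numerical bounds, however they are nested, define no graph property beyond those of qualitative PCTL. The same characterization holds when both invariance and equivalence are taken over countable chains. Both results extend to PCTL\*, with the finite-path fragment of CTL\* as the target. Over finite chains, this identifies the common fragment of PCTL and CTL. It is also the common fragment of PCTL and PoCTL, under every probability–possibility transformation that preserves the graph and gives degree 1 to the most probable successors. Invariance of a PCTL formula over finite chains is undecidable, but the translation of an invariant PCTL formula is computable.

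## 1. Introduction

Model checking verifies a system against a temporal specification. When the behaviour of the system is uncertain, its transitions carry numbers, and the logic places bounds on the measure of a set of paths. The numbers are often estimates, so it matters which specifications are independent of them.

For probability measures, the standard logics are PCTL [14] and PCTL\* [1]. Their qualitative fragments, which use only the bounds 0 and 1, were studied earlier [15]. On a finite Markov chain, a qualitative formula depends only on the graph [2, 7]. Baier and Katoen [2, Section 10.2] compare qualitative PCTL with CTL. Further comparisons appear in [17], and in [5] for Markov decision processes.

For possibility measures, Li, Li and Ma [19] showed that PoCTL properly contains CTL over finite structures. They observed that the qualitative fragment of PCTL therefore embeds in PoCTL. Their comparison leaves two problems.

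The first is whether *full* PCTL defines more graph properties than its qualitative fragment. A formula may be independent of the probabilities although its subformulae are not. For PoCTL the corresponding question is easy, because giving every edge degree 1 turns PoCTL into CTL. Probability has no such neutral assignment. Moreover, a logic can gain power from auxiliary data that it uses invariantly. Gurevich's example for order-invariant first-order logic is the classical case [20, Chapter 5]; see [3] for collapse results in that setting.

The second problem is which PCTL formulae can be expressed in PoCTL when probabilities are converted into possibility degrees [9].

We solve both problems, and we solve the first for PCTL\* as well. To our knowledge, no such characterization was known. The work in [11, 12] also considers all probability assignments with a given support, but it compares states of one given graph.

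The proof passes through possibility theory. We add edges that an invariant formula cannot detect. We then choose probabilities so widely separated that they behave like possibility degrees. Several ingredients have earlier sources:

- Adding the edges is a form of modal filtration.
- The sets of colours in Section 3.2 are analogues of pointlike sets [16].
- Widely separated probabilities were related to possibility measures in [4].
- We analyse them with the forest formula of Freidlin and Wentzell [13].

The paper is organized as follows. Section 2 recalls the models and logics. Section 3 proves the characterization. Section 4 gives the comparison with PoCTL and the algorithmic consequences. Section 5 contains an example, and Section 6 concludes.

## 2. Preliminaries

Let $AP$ be a finite set of atomic propositions. Initial distributions play no role and are omitted.

**Definition 2.1** ([2, 19]). A *Kripke structure* $K=(S,\to,L)$ consists of a countable set of states, an edge relation in which every state has a successor, and a labelling $L:S\to2^{AP}$.

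A *Markov chain on $K$* is given by a function $P:S\times S\to[0,1]$ that is positive exactly on the edges and satisfies $\sum_tP(s,t)=1$. A *possibilistic Kripke structure on $K$* is defined likewise, with $\sup_tP(s,t)=1$. In both cases $K$ is called the *graph*.

**Definition 2.2** ([1, 14, 19]). PCTL state formulae and path formulae are given by
$$\Phi::=true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Pr_J(\varphi),\qquad \varphi::=\bigcirc\Phi\mid\Phi\,\mathsf U\,\Phi\mid\Phi\,\mathsf U^{\le n}\Phi,$$
where $a\in AP$ and $J\subseteq[0,1]$ is an interval with rational endpoints. A state satisfies $Pr_J(\varphi)$ if the probability of the paths from it that satisfy $\varphi$ lies in $J$.

In PCTL\*, $\varphi$ may be any LTL formula over state formulae. A formula is *qualitative* if all its endpoints are 0 or 1.

PoCTL has $Po_J$ in place of $Pr_J$. The possibility of a path is the infimum of its degrees, and that of a set of paths is the supremum over its members. As in [18], PoCTL also has the path formula $\square\Phi$.

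**Definition 2.3.** The formulae of $\mathrm{CTL}_{\rm fin}$ are
$$\Theta::=true\mid a\mid\neg\Theta\mid\Theta\wedge\Theta\mid\exists\bigcirc\Theta\mid\exists(\Theta\,\mathsf U\,\Theta).$$

The logic $\mathrm{CTL}^*_{\rm fin}$ has the modalities $\exists\rho$ instead. Here $\rho$ is a star-free language whose letters are truth assignments to finitely many state formulae. The formula $\exists\rho$ holds at $s$ if some finite path from $s$ spells a word of $\rho$.

**Definition 2.4.** Let $\mathcal C$ be the class of finite Markov chains or the class of all countable ones. A state formula $\Phi$ is *invariant over $\mathcal C$* if any two chains in $\mathcal C$ with the same graph $K$ satisfy it at the same states. We then write $K,s\models\Phi$.

Following [19], $\Phi$ is *equivalent over $\mathcal C$* to a classical formula $\Theta$ if, in every chain in $\mathcal C$, it holds exactly where $\Theta$ holds in the graph.

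A deterministic finite automaton is *counter-free* if, for every state $q$ and word $w$, the sequence $q\cdot w^n$ is eventually constant.

**Theorem 2.1** ([8, 22]). *A language of finite words is star-free iff it is first-order definable, iff a counter-free automaton recognizes it. If $\rho\subseteq\Sigma^*$ is star-free, then $\rho\Sigma^\omega$ is LTL-definable. Every LTL formula is recognized by a counter-free deterministic Muller automaton.*

Every finite path has positive probability. Replacing $\exists$ by $Pr_{>0}$ therefore embeds $\mathrm{CTL}_{\rm fin}$ in PCTL and $\mathrm{CTL}^*_{\rm fin}$ in PCTL\*, over all countable chains.

For each path formula $\varphi$, fix an automaton $A_\varphi$ as in Theorem 2.1. At a state $s$ it reads the *letter* of $s$, which lists the truth values of the maximal state subformulae of $\varphi$. The product of a chain with $A_\varphi$ moves from $(s,q)$ to $(t,q\cdot\mathrm{letter}(s))$ with probability $P(s,t)$. The *value* of $(s,q)$ is the probability of acceptance from it.

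**Theorem 2.2** ([2, Chapter 10]). *A finite product almost surely reaches a bottom strongly connected component (BSCC) and visits all its states infinitely often. A value is thus the probability of reaching a BSCC whose set of automaton states is accepting. For a fixed graph and fixed letters, each value is a continuous rational function of the transition probabilities. Whether it equals 0 or 1 does not depend on them.*

A map $f:K'\to K$ is a *covering* if it preserves labels and maps the successors of each $s$ onto the successors of $f(s)$. Coverings preserve all CTL\* formulae.

**Lemma 2.1.** *Let $f:K'\to K$ be a covering. Every chain on $K$ lifts to a chain on $K'$ in which each $s$ satisfies the same PCTL\* formulae as $f(s)$. Hence a formula invariant over $\mathcal C$ is preserved by coverings between graphs of chains in $\mathcal C$.*

*Proof.* Divide $P(f(s),v)$ into positive parts among the successors of $s$ that are mapped to $v$. Then $f$ carries the path measure at $s$ to the path measure at $f(s)$. The claim follows by induction on formulae. ∎

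## 3. The expressiveness of invariant formulae

**Theorem 3.1.** *Let $\mathcal C$ be the class of finite Markov chains or the class of all countable Markov chains.*

1. *A PCTL formula is invariant over $\mathcal C$ iff it is equivalent over $\mathcal C$ to a $\mathrm{CTL}_{\rm fin}$ formula.*
2. *A PCTL\* formula is invariant over $\mathcal C$ iff it is equivalent over $\mathcal C$ to a $\mathrm{CTL}^*_{\rm fin}$ formula.*

The implications from right to left are immediate. In Sections 3.1–3.5 all structures are finite, and $\Phi$ is a fixed formula that is invariant over finite chains. We assume that $\Phi$ contains a probability operator, since otherwise there is nothing to prove. Section 3.6 treats countable chains.

### 3.1. Invariant formulae are preserved by rewiring

Call a chain *generic* if, for every subformula $Pr_J(\varphi)$ of $\Phi$, the probability of $\varphi$ at each state is 0, is 1, or is not an endpoint of $J$.

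**Lemma 3.1.** *Every finite Kripke structure is the image, under a covering, of the graph of a finite generic chain.*

*Proof.* Start with any chain and treat the subformulae from the inside out. Suppose that the condition holds for those already treated. By Lemma 2.1 and Theorem 2.2, both the condition and their truth sets survive lifting along a covering. They also survive small perturbations that keep the graph.

Let $Pr_J(\varphi)$ be the next subformula, and hold its letters fixed. From every state where $\varphi$ has probability in $(0,1)$, choose a path that leads the product into an accepting BSCC. Let $n$ exceed the lengths of these paths. Lift the chain to $S\times\mathbb Z_n$, where every edge increments the second component.

The lifted paths repeat no state, so any one of them can be given probability arbitrarily close to 1. Each probability under consideration is therefore a nonconstant rational function of the new transition probabilities, and its level sets are nowhere dense. An arbitrarily small perturbation avoids the endpoints of $J$ at all these states. ∎

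**Remark 1.** The covering is needed for PCTL\*. Let $u$ have three successors $r,h,t$, each leading back to $u$. Among the successive choices at $u$, the pattern $rht$ precedes the pattern $rth$ with probability $1/2$ in every chain on this graph. This is a version of von Neumann's fair coin [23].

**Definition 3.1.** The *colour* $\tau(s)$ of a state of a generic chain records $L(s)$ and the subformulae of $\Phi$ that hold at $s$. For every subformula $Pr_J(\varphi)$ and every state $q$ of $A_\varphi$, it also records:

- whether the value of $(s,q)$ is 0, 1 or neither;
- the set $R(s,q)$ of automaton states occurring in pairs reachable from $(s,q)$.

The colours range over a finite set $C$ computable from $\Phi$. A *coloured structure* is the graph of a generic chain together with its colouring. Coloured structures are closed under finite disjoint unions.

A *rewiring* of a coloured structure is obtained by adding any edges $s\to t'$ for which $s$ already has a successor $t$ with $\tau(t)=\tau(t')$.

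**Lemma 3.2.** *In any rewiring $K^+$ of a coloured structure, $\Phi$ holds at $s$ iff $\tau(s)$ records it as true.*

*Proof.* Let $P$ be the generic chain, and put $P_\varepsilon=(1-\varepsilon)P+\varepsilon P'$ for any chain $P'$ on $K^+$. We show by induction that every subformula keeps its truth set for small $\varepsilon>0$. Invariance then gives the lemma.

Consider $Pr_J(\varphi)$. Its letters are unchanged by induction. Each new product edge, say to $(t',q')$, has the same source as an old edge to some $(t,q')$ with $\tau(t)=\tau(t')$. This has two consequences:

- The sets $R$ do not increase along new edges, so they are unchanged.
- The old sets $Z_0,Z_1$ of pairs of value 0 and 1 remain closed under successors.

A new BSCC inside $Z_i$ contains an old BSCC. The two have the same automaton states, namely $R(y)$ for any pair $y$ in the old one. Thus the pairs in $Z_i$ still have value $i$.

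From any other pair, the old product reaches $Z_0\cup Z_1$ almost surely. The probability of reaching $Z_i$ within a fixed number of transitions is continuous at $\varepsilon=0$. Hence the new value tends to the old one. Since the chain is generic, membership in $J$ is unchanged for small $\varepsilon$. ∎

### 3.2. Reduction to finitely many families of states

For part (1) of Theorem 3.1, let $\equiv_k$ be agreement on all $\mathrm{CTL}_{\rm fin}$ formulae of nesting depth at most $k$.

For part (2), fix an increasing sequence of finite sets of formulae that starts with $AP$ and exhausts $\mathrm{CTL}^*_{\rm fin}$. Let $\equiv_k$ be agreement on the $k$-th set.

In both cases $\equiv_k$ has finitely many classes, each definable in the target logic.

Let $\mathcal X_k$ consist of the nonempty sets $X\subseteq C$ for which some coloured structure has pairwise $\equiv_k$-equivalent states $(s_c)_{c\in X}$ with $\tau(s_c)=c$. Clearly $\mathcal X_0\supseteq\mathcal X_1\supseteq\cdots$.

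**Proposition 3.1.** *For every $k$ there is $N>k$ with the following property. If $\mathcal X_k=\mathcal X_N$, then the colours in each $X\in\mathcal X_k$ agree on $\Phi$.*

*For PCTL one can take $N=k+bd+2$, where $d$ is the nesting depth of $\Phi$ and $b$ is the maximum of 2 and the step bounds in $\Phi$.*

This proposition implies the finite case of Theorem 3.1. The sequence $(\mathcal X_k)$ stabilizes, so the hypothesis holds for some $k$. Take two $\equiv_k$-equivalent states of arbitrary finite structures. By Lemmas 2.1 and 3.1 and a disjoint union, we may assume that they lie in one coloured structure. Their colours form a member of $\mathcal X_k$, so they agree on $\Phi$. Hence $\Phi$ defines a union of $\equiv_k$-classes.

We now begin the proof of the proposition. Write $\mathcal X=\mathcal X_k=\mathcal X_N$ and order this set linearly. Choose one coloured structure $K=(S,\to,L)$ that contains, for every $X\in\mathcal X$, pairwise $\equiv_N$-equivalent states
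$$s_{X,c}\quad(c\in X),\qquad\tau(s_{X,c})=c.$$
We call them the *anchors* of $X$.

A subset of $S$, or a function on $S$, is *$\ell$-definable* if it respects $\equiv_\ell$. This equivalence is always evaluated in $K$. An $\ell$-definable set with $\ell\le N$ contains all anchors of $X$ or none of them.

For $t\in S$, put
$$X(t)=\{\tau(t'):t'\in S,\ t'\equiv_kt\}\in\mathcal X.$$
For each $s$, choose a successor $t$ with $X(t)$ least, and define
$$g(s)=X(t),\qquad\nu(s)=s_{X(t),\tau(t)}.$$
The value $g(s)$ depends only on the set of $\equiv_k$-classes of the successors of $s$.

Adding all edges $s\to\nu(s)$ gives a rewiring $K^+$. We call these edges *jumps*, and the edges of $K$ *steps*. An edge of both kinds is treated as two parallel transitions.

By invariance and Lemmas 2.1 and 3.2, it now suffices to prove the following.

> **(∗)** There are a finite chain and a covering from its graph to $K^+$ such that, for each $X$, the anchors of $X$ have preimages that agree on $\Phi$.

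### 3.3. Chains with separated probabilities

Let $I$ and $E$ be disjoint finite sets, whose elements we call *rows* and *exits*. Let $G$ be a loop-free directed graph with edges from $I$ to $I\cup E$, in which every row can reach an exit. At most one edge leaving each row is declared *free*. The remaining edges are linearly ordered.

A *forest* is an acyclic set of edges with exactly one edge leaving each row. Two distinct forests differ in some non-free edge. Declare the forest containing the largest such edge to be the larger one. This is a linear order, and we write $F^*$ for the least forest.

Give each edge numbers $c^-(e)\le c^+(e)$. Both are zero if $e$ is free. For non-free edges they are positive and satisfy
$$|I|\,c^+(e)<c^-(e')\quad\text{whenever }e<e'.\tag{1}$$

**Lemma 3.3.** *Consider chains on a fixed finite set, depending on a small $\varepsilon>0$. Let the exits be absorbing states, and let the other states be divided into nonempty blocks indexed by $I$. Suppose that, from every state of block $i$, the probability of moving to the block or exit $o\ne i$ is*

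- *zero if $(i,o)$ is not an edge;*
- *$O(\varepsilon^{c^-(i,o)})$ if $(i,o)$ is an edge;*
- *$\Omega(\varepsilon^{c^+(i,o)})$ if $(i,o)\in F^*$.*

*Then, from every state of block $i$, the probability of absorption at the exit to which $F^*$ leads from $i$ tends to 1 as $\varepsilon\to0$.*

*Proof.* Fix an exit $v$ and a value of $\varepsilon$. In each block $i$, choose a state that minimizes the probability of absorption at $v$. Let $h_i$ be this minimum, and let $p(i,o)$ be the probabilities of moving from the chosen state to each block or exit. Put $h_v=1$, and $h_o=0$ for the other exits.

Then $h_i\ge\sum_op(i,o)h_o$. Hence $h_i$ is at least the probability of absorption at $v$ from $i$ in the chain $p$ on $I\cup E$. By the forest formula [13, Chapter 6, Lemma 3.3], that probability is
$$\frac{\sum_{F\text{ leads from }i\text{ to }v}p(F)}{\sum_Fp(F)},\qquad p(F)=\prod_{e\in F}p(e).$$

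Let $F\ne F^*$. The largest non-free edge $e$ in their symmetric difference belongs to $F$. Cancelling the common edges gives $p(F)/p(F^*)=O(\varepsilon^\gamma)$, where
$$\gamma=c^-(e)-\sum_{e'\in F^*\setminus F}c^+(e').$$
By (1), $\gamma>0$. The constants do not depend on the chosen states, and the lemma follows. ∎

### 3.4. Invariant PCTL formulae are equivalent to CTL formulae

Let $\Phi$ be a PCTL formula and put $N=k+bd+2$. The function $g$ is $(k+1)$-definable.

**Lemma 3.4.** *Let $A$ and $B$ be $\ell$-definable, where $k+1\le\ell<N$. Then the sets defined in $K^+$ by $\exists\bigcirc A$ and by $\exists(A\,\mathsf U\,B)$ are $(\ell+1)$-definable.*

*Proof.* Whether $\nu(s)\in A$ depends only on $g(s)$. This proves the claim for next.

For until, let $Y_j$ contain the states that have a witness path with at most $j$ jumps. With the modalities evaluated in $K$, we have
$$Y_0=\exists(A\,\mathsf U\,B),\qquad Y_{j+1}=\exists\big(A\,\mathsf U\,(B\cup\{s\in A:\nu(s)\in Y_j\})\big).$$
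If $Y_j$ is $(\ell+1)$-definable, then whether $\nu(s)\in Y_j$ depends only on $g(s)$. The target in the second formula is then $\ell$-definable, so $Y_{j+1}$ is again $(\ell+1)$-definable. The same holds for the union of the $Y_j$. ∎

*Proof of (∗) for PCTL.*

**The chain.** For each $X$, list some $\equiv_{N-1}$-classes $D^X_0,D^X_1,\dots$ so that every anchor of $X$

- lies in $D^X_0$;
- reaches, by steps, only states in listed classes;
- for each $j\ge1$, reaches $D^X_j$ by steps through $D^X_0\cup\dots\cup D^X_{j-1}$.

To obtain the list, fix one anchor. Repeatedly append the class of the last state of a shortest path that leaves the classes already listed. The three conditions are expressible with depth at most $N$, so they transfer to the other anchors.

Choose an integer $H>|S|\,|\mathcal X|$. Let the numbers $a(X,j)$ be pairwise distinct powers of $H$, increasing in $j$. The chain $M_\varepsilon$ has states $(X,s)$ and the following transitions:

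- For each step $s\to t$ with $t\in D^X_j$, it moves from $(X,s)$ to $(X,t)$ with probability $\varepsilon^{a(X,j)}$.
- With the remaining probability, it jumps from $(X,s)$ to $(g(s),\nu(s))$.

We keep only the states reachable from the *anchor states* $(X,s_{X,c})$. For small $\varepsilon$ this is a Markov chain, and the second projection is a covering to $K^+$. From every state, the probability of a jump tends to 1.

**The induction.** We claim that, for each subformula of depth $h$, there is a $(k+1+bh)$-definable set $V$ such that, for all small $\varepsilon$, the subformula holds at $(X,s)$ iff $s\in V$. Applied to $\Phi$, this gives (∗).

Atoms and Boolean connectives are clear. Consider $Pr_J(\varphi)$ of depth $h+1$. Its operands define $\ell$-definable sets, where $\ell=k+1+bh$ and $\ell+b\le N-1$.

The states where $\varphi$ has probability 0, and those where it has probability 1, are defined in $K^+$ by $\mathrm{CTL}_{\rm fin}$ formulae of depth at most $b$ over the operands. For next and bounded until, use nested next operators. For $A\,\mathsf U\,B$, use
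$$\neg\exists(A\,\mathsf U\,B)\qquad\text{and}\qquad\neg\exists\big(\neg B\,\mathsf U\,\neg\exists(A\,\mathsf U\,B)\big).$$
By Lemma 3.4, both sets are $(\ell+b)$-definable.

It remains to show that the probability of $\varphi$ at $(X,s)$ tends to 0 or 1, and that the limit is an $(\ell+b)$-definable function of $s$. The two sets above and this limit then determine membership in $J$ for small $\varepsilon$.

For next and bounded until, the limit is the truth value of $\varphi$ on the path $s,\nu(s),\nu^2(s),\dots$. The function $g$ and the operands are constant on the anchors of each $X$. So this truth value depends only on the $\equiv_\ell$-class of $s$.

**Unbounded until.** Let $\varphi=A\,\mathsf U\,B$. Put $T_1=B$, let $T_0$ be the set where $\varphi$ has probability 0, and let $Z=S\setminus(T_0\cup T_1)$. These sets are $(\ell+1)$-definable. The chain leaves $Z$ almost surely, and the probability of $\varphi$ is that of leaving through $T_1$.

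Take as rows those $X$ whose anchors lie in $Z$, and as exits 0 and 1. Define
$$\mathrm{out}(t)=\begin{cases}i&\text{if }t\in T_i,\text{ or if }t\in Z\text{ and }\nu(t)\in T_i,\\ g(t)&\text{otherwise.}\end{cases}$$
This function is constant on each $D^X_j$.

An *excursion* starts at an anchor state of a row $X$. It ends on leaving $Z$ or on completing its first jump, whichever comes first. Its outcome, which is an exit or the next row, is $\mathrm{out}(t)$. Here $t$ is the last state of the excursion reached without jumping.

For an outcome $o\ne X$, let $j$ be the least index with $\mathrm{out}(D^X_j)=o$. If there is no such index, then $o$ is impossible. Otherwise make $(X,o)$ an edge. It is free if $j=0$. If $j>0$, put
$$c^-(X,o)=a(X,j),\qquad c^+(X,o)=|S|\,a(X,j).$$
Order the non-free edges by $c^-$. Distinct edges have distinct pairs $(X,j)$, so (1) holds. Every row can reach an exit because the chain leaves $Z$.

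We check the estimates of Lemma 3.3. The probability of a free edge tends to 1. For $j>0$, the outcome $o$ requires a step into a class of index at least $j$. An excursion has expected length at most 2 for small $\varepsilon$, so this has probability $O(\varepsilon^{a(X,j)})$.

Now suppose that $(X,o)\in F^*$. Then $D^X_0,\dots,D^X_{j-1}$ lie in $Z$. Otherwise $X$ would have an edge to an exit that is free or smaller than $(X,o)$, and substituting it would give a smaller forest.

Hence every anchor of $X$ has a simple path to $D^X_j$ through these classes. Each of its steps has probability at least $\varepsilon^{a(X,j)}$. Following this path, and then jumping if its last state is in $Z$, gives the outcome $o$ with probability $\Omega(\varepsilon^{|S|a(X,j)})$.

By Lemma 3.3, the probability of $\varphi$ at an anchor state tends to 0 or 1, and the limit depends only on $X$. For anchors outside $Z$ this is trivial. For any $s\in Z$, the probability at $(X,s)$ differs by $o(1)$ from that at $(g(s),\nu(s))$. Its limit therefore depends only on $g(s)$. This completes the induction. ∎

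**Remark 2.** On the scale given by the powers of $H$, a simple path is as likely as its least likely step, and an outcome is as likely as its most likely path. This is the max–min rule that defines $Po$. The unions $D^X_0\cup\dots\cup D^X_j$ play the role of the level cuts in [19, Section 3.4].

### 3.5. Invariant PCTL\* formulae are equivalent to CTL\* formulae

List the probabilistic subformulae of $\Phi$ as $\Phi_i=Pr_{J_i}(\varphi_i)$ for $1\le i\le m$, inner ones first. Let $A_i=A_{\varphi_i}$ have state set $Q_i$.

There is one new difficulty. In the product with $A_i$, the same excursion gives equally likely edges from different automaton states, so (1) fails. We separate these edges by making the probabilities depend on a finite memory. The memory lists runs in order of age, a device familiar from determinization [21].

Let $W_i$ be the set of repetition-free lists over $Q_i$ that contain the initial state, and put
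$$z=|W_1|\cdots|W_m|\cdot\max_i|Q_i|.$$

The *$\ell$-letter* of a transition of $K^+$ consists of its kind (step or jump) and the $\equiv_\ell$-class of its source. An *$\ell$-monitor* $\mathcal A$ is a counter-free automaton over $\ell$-letters with at most $z$ states and no designated initial state. A subset of $K^+\times\mathcal A$ is *$\ell$-definable* if its section at each monitor state is.

Fix $\ell_0$, depending only on $k$, such that $g$ is $\ell_0$-definable.

**Lemma 3.5.** *For each $\ell\ge\ell_0$ there is $\ell'\ge\ell$, depending only on $\ell$ and $z$, with the following property. If $N\ge\ell'$, $\mathcal A$ is an $\ell$-monitor and $T\subseteq K^+\times\mathcal A$ is $\ell$-definable, then the set of pairs that can reach $T$ is $\ell'$-definable.*

*Proof.* By Theorem 2.1, reaching $T$ by steps alone from a given monitor state is expressed in $K$ by a formula $\exists\rho$. Only finitely many such formulae arise for the given $\ell$ and $z$. Choose $\ell'$ to include them all.

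Let $Y_j$ contain the pairs that reach $T$ with at most $j$ jumps. Then $Y_0$ is $\ell'$-definable. Suppose that $Y_j$ is. Whether the jump from $(s,x)$ enters $Y_j$ then depends only on $x$ and the $\equiv_\ell$-class of $s$. So $Y_{j+1}$ consists of the pairs that reach an $\ell$-definable set by steps, and it is $\ell'$-definable. Take the union over $j$. ∎

*Proof of (∗) for PCTL\*.*

**The choice of $N$.** Obtain $\ell_i$ from $\ell_{i-1}$ by applying $\ell\mapsto\ell'$ three times, and put $\ell=\ell_m$.

Call two finite paths of $K$ *similar* if they end in the same $\equiv_\ell$-class and induce the same transformation in every $\ell$-monitor. There are finitely many similarity classes. The class of a path and the next state determine the class of the extended path. By Theorem 2.1, each similarity class is a first-order property of the word of $\equiv_\ell$-classes along the path.

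Hence the following statement is expressible in $\mathrm{CTL}^*_{\rm fin}$: some path has class $D$, and all its proper prefixes have classes in a given set. Choose $N>\max(k,\ell)$ large enough to include all these statements. This choice depends only on $\Phi$ and $k$.

For each $X$, list the similarity classes $D^X_0,D^X_1,\dots$ of the paths from one anchor, in order of their shortest representatives. Thus $D^X_0$ is the class of the path of length zero. By the choice of $N$, every anchor of $X$ has paths in exactly these classes. Moreover, it has a path in $D^X_j$ whose proper prefixes lie in earlier classes. Choose one such path for each anchor and each $j$, and let $n\ge1$ bound their lengths.

**The chain.** A *memory* is an $\ell$-monitor with state set $W_1\times\dots\times W_m$. Order each $W_i$, and order the tuples $(X,j,x_1,\dots,x_m)$ lexicographically. Choose $H>nz|\mathcal X|$, and let $a(X,j,x)$ be $H$ raised to the position of $(X,j,x)$ in this order.

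Given a memory, define $M_\varepsilon$ on states $(X,x,D,s)$. Here $X$ and $x$ record the anchor family and the memory state just after the last jump. The class $D$ is that of the path since then, and $s$ is the current state. The current memory state is determined by $x$ and $D$. The transitions are as follows:

- A step $s\to t$ that changes $D$ into $D^X_j$ leads to $(X,x,D^X_j,t)$ with probability $\varepsilon^{a(X,j,x)}$.
- With the remaining probability, the chain jumps to $(g(s),x',D^{g(s)}_0,\nu(s))$, where $x'$ is the memory state after the jump.

Keep the states reachable from the anchor states $(X,x,D^X_0,s_{X,c})$, for all $x$. The projection to the product of $K^+$ with the memory is a covering, and so is the projection to $K^+$.

**The induction.** We construct $\ell_{i-1}$-monitors $\mathcal A_i$ on $W_1\times\dots\times W_i$, each projecting onto the preceding one, and $\ell_i$-definable sets $V_i\subseteq K^+\times\mathcal A_i$. They will have this property:

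> For every memory that projects onto $\mathcal A_i$, and all small $\varepsilon$, the truth set of $\Phi_i$ in $M_\varepsilon$ is the preimage of $V_i$.

This proves (∗): take $\mathcal A_m$ as the memory, fix $x$, and vary $c$ in the anchor states.

Let $\mathcal A_0$ be trivial, and suppose that the construction has reached $i-1$. The letter read by $A_i$ is determined by the state of $\mathcal A_{i-1}$ and the $\equiv_{\ell_{i-1}}$-class of the current state of $K$. To update the new list component, apply this letter to every entry, append the initial state $q_0$, and keep only the first occurrence of each state.

A run of $A_i$ started in $q_0$ at any moment stays in the list, and *its position never increases*.

We check that $\mathcal A_i$ is counter-free. When an input word is repeated, the state of $\mathcal A_{i-1}$ stabilizes. Each further repetition then feeds the same word $v$ to $A_i$.

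After $r$ such repetitions, the list is obtained by removing duplicates from a sequence with two parts. First come the old entries, acted on by $v^r$. Then come blocks indexed by $h=r-1,\dots,0$. Block $h$ lists the states $q_0\cdot uv^h$, where $u$ runs through the proper suffixes of $v$ by decreasing length.

Since $A_i$ is counter-free, the first part stabilizes and all blocks with large $h$ coincide. So the list stabilizes. The same reasoning shows that $\mathcal A_i$ together with one run of $A_i$ is a monitor.

**The values 0 and 1.** Let $T_0,T_1\subseteq K^+\times\mathcal A_i\times Q_i$ be the sets of triples of value 0 and 1. For a triple $y$, let $R(y)$ be the set of states of $A_i$ reachable from it.

By Theorem 2.2, a triple has positive value iff it can reach some $y$ such that $R(y)$ is accepting and $R$ is constant on the triples reachable from $y$. The condition for a value below 1 is the same, with a rejecting set. Three applications of Lemma 3.5 show that $T_0$ and $T_1$ are $\ell_i$-definable. Both sets are closed under successors, and their union is reached almost surely.

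**The limits.** Observe the product of $M_\varepsilon$ with $A_i$ just after jumps. Group the observed states into blocks $(X,y,q)$. Here $y$ is the state of $\mathcal A_i$, and $q$ is the state of the run, which occurs in the last list of $y$. Within a block, only the anchor and the later memory components vary. Each block lies in $T_0$, lies in $T_1$, or misses both.

Fix a position $p$. Take as rows the blocks that miss $T_0\cup T_1$ and have $q$ at position $p$. Take as exits the blocks in $T_0\cup T_1$ and those with a smaller position. *A row is now determined by $(X,y)$.*

The next block is determined by the row and the similarity class of the path taken before the next jump. For each possible next block other than the row itself, introduce an edge. Let $j$ be the least index such that $D^X_j$ produces that block. The edge is free if $j=0$. Otherwise put
$$c^-=\min_xa(X,j,x),\qquad c^+=n\max_xa(X,j,x),$$
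where $x$ ranges over the extensions of $y$.

Distinct edges have distinct triples $(X,j,y)$. Order the non-free edges lexicographically by these triples. The extensions of one triple form an interval in the order defining $a$, so (1) holds. Every row can reach an exit, since $T_0\cup T_1$ is reached and is closed.

A free edge has probability tending to 1. Any other edge requires a step into a class of index at least $j$, which gives the bound $O(\varepsilon^{c^-})$. The chosen path in $D^X_j$, followed by a jump, gives the bound $\Omega(\varepsilon^{c^+})$.

Lemma 3.3 therefore assigns a limiting exit to each row. By induction on $p$, the value tends to 0 or 1 throughout each block. The limit is determined by the least forests, which do not depend on how the later memory components are updated.

Finally, start $A_i$ in $q_0$ at an arbitrary state of $M_\varepsilon$. With probability tending to 1, the first transition is a jump. The block it enters depends only on the current state of $\mathcal A_i$ and the $\equiv_{\ell_{i-1}}$-class of $s$. So the limit of the probability of $\varphi_i$ is 0 or 1 and is $\ell_i$-definable. Together with $T_0$ and $T_1$, it determines membership in $J_i$ for small $\varepsilon$. This defines $V_i$. ∎

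Proposition 3.1, and with it the finite case of Theorem 3.1, is now proved.

### 3.6. Countable Markov chains

**Lemma 3.6.** *A satisfiable PCTL\* formula $\Xi$ that is invariant over countable chains has a finite model.*

*Proof.* Choose $0<\delta<1/2$ so that no endpoint in $\Xi$ lies in $(0,\delta]\cup[1-\delta,1)$.

Let $K$ be a countable structure, and let $\mu$ select one successor of each state. Call a path *tame* if it follows $\mu$ from some point on. Unfold $K$ into a tree from any state. At depth $n$, give the unselected children, if there are any, total probability $\delta2^{-n-1}$.

From any node, the path that follows $\mu$ has probability at least $1-\delta$. Every tame path has positive probability, and almost every path is tame by the Borel–Cantelli lemma. Thus the truth of a subformula $Pr_J(\varphi)$ is determined by three facts:

- whether the $\mu$-path satisfies $\varphi$;
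- whether some tame path satisfies $\varphi$;
- whether some tame path violates $\varphi$.

Inductively, this defines the truth of each subformula at the states of $(K,\mu)$. For $\Xi$ itself, it agrees with truth in $K$ by Lemma 2.1.

Now let $K$ be the graph of a model of $\Xi$. Colour each state by its label, its true subformulae, and the following data for each $\varphi$ and each state $q$ of $A_\varphi$: whether some tame path from it is accepted from $q$, and whether some tame path is rejected from $q$. Form $K^+$ by adding *all* edges $s\to t'$ such that $s$ has a successor of the colour of $t'$. Keep $\mu$ unchanged.

We show by induction that all subformulae keep their truth values. The $\mu$-paths are unchanged. A tame path of $K^+$ uses finitely many new edges. Let $s\to t'$ be the last, and let $t$ be an old successor of $s$ with the same colour as $t'$. By the definition of the colours, the suffix from $t'$ can be replaced by a tame path of $K$ from $t$ without changing acceptance. Repeating this removes all new edges. So all three facts are unchanged.

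Hence $K^+$ satisfies $\Xi$ at some state. In $K^+$, two states with the same colour and the same set of successor colours have identical successors. Identifying such states gives a covering onto a finite structure. Lemma 2.1 completes the proof. ∎

To finish the proof of Theorem 3.1, let $\Phi$ be invariant over countable chains. By the finite case, it is equivalent over finite chains to a formula $\Theta$ of the target logic. Write $\Theta$ with $Pr_{>0}$. Then $\neg(\Phi\leftrightarrow\Theta)$ is invariant over countable chains and has no finite model. By Lemma 3.6, it has no model. ∎

## 4. Translating PCTL into CTL and PoCTL

**Definition 4.1.** A *transformation* $\mathcal T$ assigns to each finite Markov chain $M$ a possibilistic Kripke structure $\mathcal T(M)$ with the same graph. We require that an edge $s\to t$ has degree 1 whenever $t$ is a most probable successor of $s$.

This includes the usual transformations [9], which give the edge $s\to t$ the degree
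$$\frac{P(s,t)}{\max_uP(s,u)},\qquad\sum_u\min\{P(s,t),P(s,u)\},\qquad\text{or}\quad\sum_{u:\,P(s,u)\le P(s,t)}P(s,u).$$

**Theorem 4.1.** *Let $\mathcal T$ be a transformation and $\Phi$ a PCTL formula. Over finite chains, the following are equivalent.*

1. *$\Phi$ is equivalent to a CTL formula.*
2. *There is a PoCTL formula $\Psi$ such that $M,s\models\Phi$ iff $\mathcal T(M),s\models\Psi$, for all $M$ and $s$.*
3. *$\Phi$ is equivalent to a qualitative PCTL formula.*
4. *$\Phi$ is equivalent to a $\mathrm{CTL}_{\rm fin}$ formula.*

*Proof.* Condition (4) implies (1) directly. It implies (2) and (3) by replacing $\exists$ with $Po_{>0}$ or $Pr_{>0}$. Condition (1) implies invariance, and so does (3) by Theorem 2.2. By Theorem 3.1, it remains to show that (2) implies invariance.

Let $M$ have graph $K$ and least positive probability $\delta$. Make $\lceil1/\delta\rceil$ copies of each state. From each copy of $s$, divide $P(s,t)$ into parts equal to $\delta$ and at most one smaller part. Send these parts to distinct copies of $t$. The resulting chain $M'$ is a lift of $M$, so $\Phi$ is preserved.

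For every edge $s\to t$ of $K$, each copy of $s$ has an edge of maximal probability to a copy of $t$. Hence every path of $K$ lifts, from each copy of its first state, to a path of possibility 1 in $\mathcal T(M')$. Conversely, every path of $\mathcal T(M')$ projects to a path of $K$.

By induction on $\Psi$, its truth at a copy of $s$ equals its truth at $s$ in $K$ with all degrees equal to 1. This depends only on $K$. ∎

**Theorem 4.2.** *Over finite chains, invariance of PCTL formulae is undecidable. There is nevertheless an algorithm that, given an invariant PCTL formula, returns an equivalent $\mathrm{CTL}_{\rm fin}$ formula.*

*Proof.* Finite satisfiability of PCTL is undecidable [6]. Given $\Phi$, take a fresh proposition $a$ and form
$$Pr_{>0}(\bigcirc\Phi)\wedge Pr_{\ge1/2}(\bigcirc a).$$
If $\Phi$ has no finite model, this formula is false in all finite chains and so is invariant.

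Otherwise take a finite model of $\Phi$ in which $a$ is false everywhere. Add a new state with two successors: a state satisfying $\Phi$, and a new absorbing state labelled $a$. Varying the two probabilities changes the truth of the displayed formula. This proves undecidability.

For the algorithm, put $k=2^{|C|}(bd+2)$. Among the families $\mathcal X_{i(bd+2)}$ with $0\le i\le2^{|C|}$, two consecutive ones coincide. By Proposition 3.1, $\Phi$ is constant on each $\equiv_k$-class.

Enumerate the finitely many formulae that describe possible classes. Satisfiability of CTL is decidable, and a finite model can be constructed when one exists [10]. For each satisfiable description, construct a model, give it uniform transition probabilities, and evaluate $\Phi$ there. Return the disjunction of the descriptions for which $\Phi$ holds. ∎

## 5. An illustrative example

The treatment model of [19] has three states, *poor*, *fair* and *excellent*, with all nine transitions present. Suppose that the process is probabilistic but the probabilities are unknown. Write $e$ for *excellent* and $p$ for $\mathit{poor}\wedge\neg e$.

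(1) Consider the formula
$$\Phi=Pr_{=0}\Big(\lozenge\neg\big(Pr_{\ge1/2}(\neg p\,\mathsf U\,e)\leftrightarrow Pr_{\le1/2}(\neg e\,\mathsf U\,p)\big)\Big).$$
At the state *fair*, each of the two inner formulae can be made true or false by choosing the probabilities.

Nevertheless $\Phi$ is invariant over finite chains. Let $x$ and $y$ be the two inner probabilities. If every reachable state can reach $p\vee e$, then $x+y=1$ at all reachable states, and the biconditional holds. Otherwise some reachable state has $x=y=0$, and the biconditional fails there. Hence $\Phi$ is equivalent to
$$\neg\exists\lozenge\neg\exists\lozenge(p\vee e).$$
Its PoCTL counterpart is $Po_{=0}(\lozenge Po_{=0}(\lozenge(p\vee e)))$.

(2) The same formula is not invariant over countable chains. Take a reflecting random walk on $\mathbb N$, with $e$ true only at 0 and $p$ true nowhere. Then $\Phi$ holds for the symmetric walk and fails for a walk with upward drift.

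(3) The requirement $\forall\lozenge e$ is expressed in PoCTL by $Po_{=0}(\square\neg e)$ over finite structures [19]. No PCTL\* formula expresses it over finite chains, whatever bounds it uses.

Suppose that one did, with colour set $C$. Take a line of more than $|C|$ states without $e$, followed by an absorbing state with $e$. Its only chain is generic, and two states on the line have the same colour. Add an edge from the predecessor of the later one to the earlier one. This rewiring creates a cycle that avoids $e$, contrary to Lemma 3.2.

## 6. Conclusion

We have determined the graph properties expressible in PCTL and PCTL\*, both over finite and over countable Markov chains. They are exactly those of $\mathrm{CTL}_{\rm fin}$ and $\mathrm{CTL}^*_{\rm fin}$, respectively. Over finite chains, the embedding of qualitative PCTL into PoCTL noted in [19] therefore cannot be extended to any further PCTL property, under any transformation in the sense of Definition 4.1.

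Several questions remain open.

- Our proofs concern Markov chains. We do not know whether invariant formulae over Markov decision processes reduce to the qualitative logics of [5].
- The construction uses cycles and arbitrarily small probabilities. It does not settle invariance over acyclic systems, or over chains with a fixed lower bound on positive probabilities.
- The translation in Theorem 4.2 is very large. Numerical bounds may still make some graph properties much shorter to express.
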